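# Worst-Case Performance and Asymptotic Optimality of Whittle Index Policy for Identical Reset Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study restless bandits with $N$ identical, possibly non-Markovian, reset processes, of which $K$ are observed in each slot. Under the monotonicity and concavity conditions of Liu, Weber and Zhao, Whittle index policy earns at least the mean of an explicit product-form distribution. Its worst-case ratio to the optimal average reward is exactly $1-B_K$, where $B_K$ is the Erlang loss probability for $K$ servers and load $K$. The policy can be strictly suboptimal for every $N>K$, which settles an open question, but it is asymptotically optimal as $N\to\infty$, uniformly in $K$.**

***Index Terms*— Restless bandit, reset processes, Whittle index policy, Erlang loss formula.**

## I. Introduction

### A. Reset Processes

A controller monitors $N$ independent, stochastically identical binary processes, called arms. In each slot it observes (activates) exactly $K$ of them, $1\le K<N$, and earns one unit for each arm found in state 1. An observation resets the arm: if it was last found in state $i$, $\tau$ slots ago, it is now in state 1 with probability $p_{i1}(\tau)$. The arm state is thus $(i,\tau)$, and we call $\tau$ the lag.

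Liu, Weber and Zhao [1] introduced this model for spectrum access and supervisory control. Write $G$ for the optimal average reward (the supremum over policies of the upper limit of expected time averages) and $G_w$ for the average reward of Whittle index policy [2]. With $\mu=1-p_{11}(1)$ and $\omega=\lim_\tau p_{01}(\tau)$, they proved

$$\frac{Kp_{01}(\lfloor N/K\rfloor)}{\mu+p_{01}(\lfloor N/K\rfloor)}\le G_w\le G\le\frac{K\omega}{\mu+\omega}.\tag{1}$$

They deduced that $G_w/G\to1$ when the dynamics are fixed and $K/N\to0$ [1, Theorem 3]. They also proved exact optimality for Markovian arms, and left open whether it holds over the infinite horizon for non-Markovian arms [1, Theorem 4 and Remark 3].

### B. Main Results

We work under the two conditions used in [1] to compute the index, recalled in Section II.

First, interpolate $p_{01}$ linearly and define a probability distribution on $\{0,\dots,K\}$ and its mean by

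$$\nu_n\propto\binom Kn\prod_{j=0}^{n-1}\frac1\mu\,p_{01}\!\Big(\frac{N-j}{K-j}\Big),\qquad \Gamma=\sum_{n=0}^Kn\nu_n.\tag{2}$$

Theorem 1 shows that $G_w\ge\Gamma$, with equality in the limit of slow dynamics. The lower bound in (1) is what results from lowering every argument of $p_{01}$ in (2) to $\lfloor N/K\rfloor$.

Second, Theorem 2 determines the worst case over all $N$ and all dynamics:

$$\inf\frac{G_w}{G}=1-B_K,\qquad B_K=\frac{K^K/K!}{\sum_{n=0}^KK^n/n!}\le\sqrt{\frac2{\pi K}}.$$

The ratio is $1/2$, $3/5$ and $17/26$ for $K=1,2,3$. The theorem also gives an instance with $G_w<G$ for every $N>K$, so the question of [1] has a negative answer.

Third, Theorem 3 removes the restriction $K/N\to0$. For all $K$ and $N$,

$$G_w/G\ge1-\frac1{\mu\sqrt N}.$$

Moreover, $G-G_w$ is exponentially small in $N$ when $K/N$ tends to a point of $(0,1)$ outside an explicit countable set.

### C. Related Work

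For identical, positively correlated Markovian arms, the myopic policy is optimal [3]–[5] and coincides with Whittle index policy [6]. Liu and Zhao [7] proved optimality in a different non-Markovian model, where every observed arm is returned to state 0.

The closest constant-factor result is due to Guha, Munagala and Shi [8]. They obtain a factor $1/2$ for monotone bandits, with arms that need not be identical, using a modified index computed from the model. Our guarantee concerns Whittle index policy itself, exceeds $1/2$ for every $K\ge2$, and is tight against the true optimum.

For fixed $K/N$, Weber and Weiss [9] proved asymptotic optimality under a global attractor assumption, and Gast, Gaujal and Yan [10] obtained an exponential rate under an additional non-singularity condition. Ouyang, Eryilmaz and Shroff [11] treated two classes of Markovian channels under a recurrence assumption. Hong, Xie, Chen and Wang [12], [13] avoid the attractor assumption by designing other policies. We assume no attractor property. The exceptional set in Theorem 3 corresponds to the singular case of [10].

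The constant $1-B_K$ is known from admission control for reusable resources [14]. Our upper bound is the usual relaxation [2], in a concave form like that used for recharging bandits [15]. Iterating an order-preserving kernel is a standard comparison method [16]. The main new step is a pathwise inequality, Lemma 3, which removes the memory of the system and makes that method applicable.

## II. Whittle Index Policy and an Upper Bound

### A. Assumptions and Structure

Put $q=p_{11}(1)=1-\mu$ and $M=N-K$. We assume the following throughout.

*C1:* $p_{01}$ is nondecreasing, and $p_{01}(\tau)\le q$ and $p_{11}(\tau)\le q$ for all $\tau\ge 1$.

*C2:* $p_{01}(\tau+1)-p_{01}(\tau)$ is nonincreasing in $\tau\ge1$.

These are weak forms of the monotone condition and the strict indexability condition of [1]. We exclude absorbing states by assuming $\omega>0$ and $q<1$.

Call an arm an *$i$-arm* if it was last found in state $i$. Its *wait* is its lag minus one. By [1, Lemma 3 and Section V-B], Whittle index policy coincides with the myopic policy and operates as a queue. Arms just found in state 1 stay active, and the other activations go to the 0-arms with the longest waits. We call the latter activations *probes*. When C2 is not strict, we break ties between indices by this same rule.

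Once the queue has observed every arm, which takes finite expected time, $K$ arms have lag 1 and the other $M$ are 0-arms with larger lags. We start it at slot 0 in any such state. Let $n_t$ be the number of 1-arms at the start of slot $t$, and let $x_t=K-n_t$ be the number of probes. The reward in slot $t$ is $n_{t+1}$.

From any state, the next $M+1$ slots show only zeros with probability at least $\mu^{K(M+1)}$. This event leads to one fixed multiset of arm states, so the law of that multiset converges in total variation. In particular, $n_t$ has a limit law $\nu^w$, whose mean is $G_w$.

### B. An Upper Bound

For real $w\ge0$ let $\varphi(w)=p_{01}(w+1)$. For integers $j\ge1$ put $d_j=\varphi(j)-\varphi(j-1)\ge0$ and $c_j=d_j-d_{j+1}\ge0$. Then

$$\varphi(w)=\varphi(0)+\sum_jc_j\min(w,j),\qquad\sum_jjc_j=\sum_jd_j=\omega-\varphi(0).$$

Define $f(x)=\varphi(M/x)$ for $x>0$, $f(0)=\omega$, and

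$$h(x)=xf(x)=\varphi(0)x+\sum_jc_j\min(M,jx).\tag{3}$$

The function $f$ is positive, continuous and nonincreasing. The function $h$ is concave, with $h(0)=0$ and slopes in $[0,\omega]$. Hence there is a unique $g\in(0,K)$ with

$$\mu g=h(K-g).$$

*Lemma 1:* $G\le g$.

*Proof:* Let $\alpha+\beta w$ be a supporting line of $\varphi$ at $w=M/(K-g)$. Then $\alpha,\beta\ge0$ and $\mu g=\alpha(K-g)+\beta M$, that is,

$$(\mu+\alpha)g=\alpha K+\beta M.\tag{4}$$

Let $R$ be the reward of any policy over $T$ slots. Set aside the first activation of each arm. Of the other activations, between $R-N$ and $R$ are on 1-arms, so at most $KT-R+N$ are on 0-arms. The waits at these activations total at most $MT$. Thus

$$\mathbb ER\le N+q\,\mathbb ER+\alpha(KT-\mathbb ER+N)+\beta MT.$$

By (4), $\mathbb ER\le gT+O(1)$. ■

## III. A Product-Form Lower Bound

The process $n_t$ is not Markovian, because the waits of the probed arms depend on the past. In this section we compare it with a Markov chain, and then compare that chain with $\nu$.

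### A. Dynamics of the Queue

For $s<0$, let $x_s$ be the number of arms with wait $-s$ at slot 0. Put $S_{t,j}=x_{t-1}+\dots+x_{t-j}$, with $S_{t,0}=0$.

For $j\ge1$, the number of arms with wait at least $j$ in slot $t$ is $(M-S_{t,j-1})^+$. This is clear if $t=0$ or $j=1$. It follows in general by induction, since the probes remove the $x_t$ longest waits and the other waits increase by one. The success probabilities of the probes in slot $t$ therefore sum to

$$\Lambda_t(x)=\varphi(0)x_t+\sum_jd_j\min\{x_t,(M-S_{t,j-1})^+\}.\tag{5}$$

With $\mathcal F_t=\sigma(x_0,\dots,x_t)$, we have

$$\mathbb E[x_{t+1}\mid\mathcal F_t]=\mu K+qx_t-\Lambda_t(x).\tag{6}$$

We use (5) to define $\Lambda_t(x)$ for every nonnegative real sequence $x=(x_s)_{s\in\mathbb Z}$. Let $a_t(x)=\Lambda_t(x)/x_t$, with $a_t(x)=\omega$ if $x_t=0$. By (5), $a_t(x)$ lies in $[\varphi(0),\omega]$ and is nonincreasing in every coordinate of $x$.

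*Lemma 2:* Let $A_t=\sum_{j\ge1}d_{j+1}\min(M,S_{t,j})\in[0,M]$. Every nonnegative sequence satisfies

$$\Lambda_t(x)=\varphi(0)x_t+\sum_jc_j\min(M,S_{t+1,j})+A_{t+1}-A_t,\tag{7}$$

$$\sum_{t=0}^{T-1}\Lambda_t(x)\ge\sum_{t=0}^{T-1}h(x_t)-2M.\tag{8}$$

For the constant sequence $k$, we have $\Lambda_t=h(k)$ and $a_t=f(k)$.

*Proof:* The minimum in (5) equals $\min(M,S_{t+1,j})-\min(M,S_{t,j-1})$. Together with $d_j=c_j+d_{j+1}$, this gives (7). The claim about constant sequences then follows from (3).

By concavity, $\min(M,S_{t+1,j})\ge\frac1j\sum_{i=0}^{j-1}\min(M,jx_{t-i})$. Hence

$$\sum_{t=0}^{T-1}\min(M,S_{t+1,j})\ge\sum_{t=0}^{T-1}\min(M,jx_t)-jM.$$

Summing (7) and using $\sum_jjc_j\le1$ gives (8). ■

The next lemma shows that (8) survives any cap on the mean success probability.

*Lemma 3:* For every nonnegative sequence $x$ and every $c\ge0$,

$$\sum_{t=0}^{T-1}x_t\min\{a_t(x),c\}\ge\sum_{t=0}^{T-1}x_t\min\{f(x_t),c\}-2M.$$

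*Proof:* If $c\le\varphi(0)$, the two sums are equal. If $c\ge\omega$, the claim is (8). Otherwise choose $k>0$ with $f(k)=c$, and put $y_s=\max(x_s,k)$ for all $s$.

By monotonicity, $a_t(y)\le a_t(x)$ and $a_t(y)\le f(k)=c$. Thus

$$x_t\min\{a_t(x),c\}\ge x_ta_t(y)\ge\Lambda_t(y)-c(y_t-x_t).$$

Sum over $t$ and apply (8) to $y$. The resulting term $h(y_t)-c(y_t-x_t)$ equals $h(x_t)$ if $x_t\ge k$, and $cx_t$ otherwise. In both cases it equals $x_t\min\{f(x_t),c\}$. ■

### B. Comparison with a Markov Chain

Let $\mathcal V$ be the set of nondecreasing concave functions on $\{0,\dots,K\}$, and write $\Delta V(n)=V(n+1)-V(n)$. For $V\in\mathcal V$, integer $0\le x\le K$ and $a\in[0,q]$, define

$$\begin{aligned}\Phi(x,a)&=\mathbb E\,V\big(\mathrm{Bin}(K-x,q)+\mathrm{Bin}(x,a)\big),\\
\theta(x,a)&=\mathbb E\,\Delta V\big(\mathrm{Bin}(K-x,q)+\mathrm{Bin}(x-1,a)\big)\qquad(x\ge1),\end{aligned}$$

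where the binomial variables are independent. Then $\partial_a\Phi=x\theta$. Since $a\le q$ and $\Delta V$ is nonincreasing, $\theta$ is nonnegative, nondecreasing in $x$ and nonincreasing in $a$. In particular, $\Phi$ is nondecreasing and concave in $a$.

Let $P$ be the Markov kernel on $\{0,\dots,K\}$ that sends $n$ to $\mathrm{Bin}(n,q)+\mathrm{Bin}(K-n,f(K-n))$. Thus $PV(K-x)=\Phi(x,f(x))$. We write $\nu V$ for the expectation of $V$ under $\nu$.

*Lemma 4:* $\nu^wPV\le\nu^wV$ for every $V\in\mathcal V$.

*Proof:* Among sums of a given number of independent Bernoulli variables with a given total mean, the binomial minimizes the expectation of every concave function [17, Theorem 3]. Applying this to the probes, and writing $a_t=a_t(x)$, gives

$$\mathbb E[V(n_{t+1})\mid\mathcal F_t]\ge\Phi(x_t,a_t).\tag{9}$$

For $c\in[0,q]$, let $k(c)$ be the least $k\in\{1,\dots,K\}$ with $f(k)\le c$, or $K$ if there is none. Since $k(c)$ is nonincreasing, so is $\eta(c)=\theta(k(c),c)\ge0$. Consequently

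$$H(a):=\int_0^a\eta(c)\,dc=\int\min(a,c)\,\chi(dc)$$

for a finite nonnegative measure $\chi$ on $[0,q]$.

Fix $x\in\{1,\dots,K\}$. If $c\ge f(x)$, then $k(c)\le x$ and $\theta(x,c)\ge\eta(c)$. If $c<f(x)$, then $k(c)\ge x$ and $\theta(x,c)\le\eta(c)$. So, for $a$ on either side of $f(x)$,

$$\Phi(x,a)-\Phi(x,f(x))=x\int_{f(x)}^a\theta(x,c)\,dc\ge x\,[H(a)-H(f(x))].$$

The two outer expressions vanish when $x=0$. Integrating Lemma 3 against $\chi$ now yields, on every sample path,

$$\sum_{t=0}^{T-1}\Phi(x_t,a_t)\ge\sum_{t=0}^{T-1}PV(n_t)-2M\chi([0,q]).$$

Take expectations, use (9), divide by $T$ and let $T\to\infty$. ■

The distribution (2) satisfies the reverse inequality.

*Lemma 5:* If $V\in\mathcal V$, then $PV\in\mathcal V$ and $\nu PV\ge\nu V$.

*Proof:* The function $\Phi$ is nonincreasing in $x$ and nondecreasing in $a$. Since $f$ is nonincreasing, $PV$ is nondecreasing.

To prove concavity, fix $1\le x\le K-1$ and put $a=f(x)$. At this fixed $a$, the second difference of $\Phi$ in $x$ is

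$$(q-a)^2\,\mathbb E\,\Delta^2V\big(\mathrm{Bin}(K-x-1,q)+\mathrm{Bin}(x-1,a)\big)\le0.$$

Let $u=(x+1)(a-f(x+1))$ and $v=(x-1)(f(x-1)-a)$. Then $v\ge0$ and $u-v=2h(x)-h(x+1)-h(x-1)\ge0$. Bounding $\Phi(x\pm1,\cdot)$ by their tangents at $a$, with $\theta(0,a)=0$, we get

$$\Phi(x+1,f(x+1))+\Phi(x-1,f(x-1))\le2\Phi(x,a)-u\theta(x+1,a)+v\theta(x-1,a)\le2\Phi(x,a).$$

Hence $PV\in\mathcal V$.

For the second claim, draw $\sigma\in\{0,1\}^K$ with probability $W(\sigma)\propto\prod_{j=0}^{|\sigma|-1}(f(K-j)/\mu)$, where $|\sigma|=\sum_i\sigma_i$. Then $|\sigma|$ has law $\nu$. Given $\sigma$, draw independent bits $\sigma'_i$, with mean $q$ if $\sigma_i=1$ and mean $f(K-|\sigma|)$ otherwise. Then $|\sigma'|$ has law $\nu P$. With $Z_i=\sum_{j<i}\sigma'_j+\sum_{j>i}\sigma_j$,

$$V(|\sigma'|)-V(|\sigma|)=\sum_{i=1}^K(\sigma'_i-\sigma_i)\,\Delta V(Z_i).$$

Fix $i$ and the coordinates of $\sigma$ other than $i$, and let $n$ be their sum. Let $\sigma^0$ and $\sigma^1$ be the completions with $\sigma_i=0$ and $\sigma_i=1$. Their contribution to the expectation of the $i$th term is

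$$W(\sigma^0)f(K-n)\,\mathbb E[\Delta V(Z_i)\mid\sigma^0]-W(\sigma^1)\mu\,\mathbb E[\Delta V(Z_i)\mid\sigma^1].$$

The two coefficients are equal. Since $f(K-n-1)\ge f(K-n)$, the variable $Z_i$ is stochastically larger under $\sigma^1$. As $\Delta V$ is nonincreasing, every contribution is nonnegative. ■

### C. The Bound and Its Sharpness

To establish sharpness we use a level-crossing argument for slowly moving processes.

*Lemma 6:* For each small $\varepsilon>0$, let $(Y_i)$ be an adapted process on $\{0,\dots,D\}$. Suppose the following hold, with constants independent of $i$ and $\varepsilon$.

1. Given the past, a nonzero step has probability $O(\varepsilon)$, and a step of size at least two has probability $O(\varepsilon^2)$.
2. For all large $i$, outside a past-measurable event of probability $O(\varepsilon)$, the steps $n\to n+1$ and $n\to n-1$ have conditional probabilities $\varepsilon b_n+O(\varepsilon^2)$ and $\varepsilon b'_n+O(\varepsilon^2)$. Here $b_0,\dots,b_{D-1},b'_1,\dots,b'_D$ are fixed positive numbers.

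Let $y^\varepsilon$ be any limit point of the time-averaged laws of $Y_i$. As $\varepsilon\to0$, $y^\varepsilon$ converges to the law proportional to $\prod_{j=0}^{n-1}(b_j/b'_{j+1})$.

*Proof:* The numbers of upward and downward crossings between $\{0,\dots,n\}$ and its complement differ by at most one. Taking expected time averages gives $\varepsilon b_ny^\varepsilon_n-\varepsilon b'_{n+1}y^\varepsilon_{n+1}=O(\varepsilon^2)$. Divide by $\varepsilon$ and let $\varepsilon\to0$. ■

*Theorem 1:* For all $N>K$, we have $\Gamma\le G_w\le G\le g$. If $(p_{01},\mu)$ is replaced by $(\varepsilon p_{01},\varepsilon\mu)$, then $\Gamma$ is unchanged and $G_w\to\Gamma$ as $\varepsilon\to0$.

*Proof:* Let $V(n)=n$. By Lemmas 4 and 5, for every $i$,

$$G_w=\nu^wV\ge\nu^wP^iV,\qquad\Gamma=\nu V\le\nu P^iV.$$

Since $P(n,0)\ge\mu^K$ for all $n$, the function $P^iV$ converges to a constant. Hence $\Gamma\le G_w$. The upper bound is Lemma 1.

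In the scaled system, $n_{t-M}=\dots=n_t$ except with probability $O(\varepsilon)$. If the common value is $n$, then (5) gives total probe success probability $\varepsilon h(K-n)$. Indeed, either there are no probes, or $S_{t,M}\ge M$ and the earlier history is irrelevant. Lemma 6 therefore applies with $b_n=h(K-n)$ and $b'_n=\mu n$, and the limit law is $\nu$. ■

## IV. The Worst-Case Ratio of Whittle Index Policy

In this section we bound $\Gamma/g$ from below. We then construct instances in which a feasible policy exploits the whole gap.

*Theorem 2:* Fix $K\ge1$.

(i) For every $N>K$ and all dynamics satisfying C1 and C2,

$$\frac{G_w}G\ge\frac{G_w}g\ge1-B_K\ge1-\sqrt{\frac2{\pi K}}.$$

(ii) For every $N>K$ there is an instance with $G_w<G$. The infimum of $G_w/G$ over $N$ and the dynamics is $1-B_K$. Both statements hold even if $p_{01}$ must be strictly increasing and strictly concave, and $p_{11}$ strictly decreasing.

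*Proof:* (i) Put $\lambda_n=h(K-n)/\mu$ and let $X$ have law $\nu$. Since $(n+1)\nu_{n+1}=\lambda_n\nu_n$ and $\lambda_K=0$, we have $\Gamma=\mathbb E\lambda_X$. Since $h$ is nondecreasing and concave, with $h(0)=0$ and $h(K-g)=\mu g$,

$$\lambda_n\ge g\Big(1-\frac{(n-g)^+}{K-g}\Big).$$

Take expectations and substitute $\mathbb E(X-g)^+=\mathbb E(g-X)^+-(g-\Gamma)$. This gives

$$K(g-\Gamma)\le g\,\mathbb E(g-X)^+.\tag{10}$$

Let $m=\lceil g\rceil\le K$, and let $Y$ have law $y_n\propto g^n/n!$ on $\{0,\dots,m\}$. Since $\lambda_n\ge g$ for $n<m$, the law of $X$ given $X\le m$ dominates that of $Y$ in likelihood ratio, and hence stochastically. Therefore

$$\mathbb E(g-X)^+\le\mathbb E(g-Y)^+=\sum_{n=0}^{m-1}\big[(n+1)y_{n+1}-ny_n\big]=my_m\le mB_m.\tag{11}$$

The last step holds because $y_m$ increases with $g$, and $g\le m$.

Binomial expansion gives

$$\frac1{mB_m}=\int_0^\infty\big[(1+v)e^{-v}\big]^m\,dv.$$

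As $e^{-v^2/2}\le(1+v)e^{-v}\le1$, we obtain $mB_m\le KB_K\le\sqrt{2K/\pi}$. Now (10) and (11) give $\Gamma\ge(1-B_K)g$, and Theorem 1 completes this part.

(ii) For $\rho\in(0,1)$ and small $\varepsilon>0$, take

$$p_{01}(\tau)=\varepsilon\,\frac KN\cdot\frac{1-\rho^\tau}{1-\rho},\qquad p_{11}(\tau)=1-\varepsilon-\varepsilon^2\Big(1-\frac1\tau\Big).$$

These satisfy C1, C2 and the strictness requirements. For $0\le n\le N$ define

$$z_n=\prod_{j=0}^{n-1}\frac{K(N-j)/N}{\min(j+1,K)},$$

and put

$$E_N=\frac{\sum_{n=0}^Knz_n}{\sum_{n=0}^Kz_n},\qquad R_N=\frac{\sum_{n=0}^N\min(n,K)z_n}{\sum_{n=0}^Nz_n}.$$

By Theorem 1, $G_w\to\Gamma$ as $\varepsilon\to0$. As $\rho\to1$, we have $\lambda_n\to K(N-n)/N$ for $n<K$, and so $\Gamma\to E_N$.

We now give a policy whose reward approaches $R_N$. Divide time into frames of $L>M$ slots. At the start of a frame, list the 1-arms first and the 0-arms after them, each group in order of arm label. In the first $L-M$ slots, activate positions $1,\dots,K$. In the last $M$ slots, activate positions $1,\dots,K-1$ together with positions $K+1,\dots,N$ in turn.

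Let $Y_i$ be the number of 1-arms at the start of frame $i$. Call an observation a *change* if it differs from the previous observation of that arm. For fixed $L$ and $\rho$, a frame contains a change with conditional probability $O(\varepsilon)$, and two or more changes with conditional probability $O(\varepsilon^2)$.

If the previous frame had no change, the current frame uses the same list. The lags at the activations of each arm in the frame then depend only on its position, and they sum to $L$. Hence Lemma 6 applies. The coefficient $b_n$ is the sum of $p_{01}(\tau)/\varepsilon$ over the activations of positions $n+1,\dots,N$, so

$$b_n\to LK(N-n)/N\quad\text{as }\rho\to1.$$

The coefficient $b'_n$ is the number of activations of positions $1,\dots,n$, so

$$L\min(n,K)-M\le b'_n\le L\min(n,K).$$

A frame starting with $Y_i=n$ has expected reward $b'_n+O(\varepsilon)$. Letting $\varepsilon\to0$, then $\rho\to1$, then $L\to\infty$, the lower limit of the policy's time-average reward tends to $R_N$.

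For this $N$, the infimum of $G_w/G$ is thus at most $E_N/R_N$. Since $R_N$ is a weighted average of $E_N<K$ and $K$ with positive weights, $E_N/R_N<1$.

Finally, let $N\to\infty$. Then $z_n\to K^n/n!$ for $n\le K$, and $z_n\to K^K/K!$ for each fixed $n>K$. Hence $E_N\to K(1-B_K)$ and $R_N\to K$, which matches (i). ■

*Remarks on Theorem 2*

1. The queue stops inspecting other arms while it holds $K$ arms in state 1, so in the example it behaves as a loss system. The competing policy makes occasional sweeps and keeps the arms it finds in reserve, so it behaves as a system with a waiting room.

2. C2 cannot be dropped. Let $p_{11}\equiv1/2$, and let $p_{01}(\tau)$ be $0$ for $\tau\le N$ and $1/2$ otherwise. After $M+1$ consecutive slots of zeros, lags under the queue never exceed $N$, so $G_w=0$. Repeatedly resting one arm for $N$ slots before observing it shows that $G>0$.

## V. Asymptotic Optimality of Whittle Index Policy

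Theorem 2 makes the relative loss small when $K$ is large. To cover the case where $M$ is large, we bound the fluctuations of the sums $S_{t,j}$. By Section II-A, $S_{t,j}$ converges in law as $t\to\infty$ to a variable $S_j$ with mean $j\bar x$, where $\bar x=K-G_w$.

*Lemma 7:* $\operatorname{Var}S_j\le j\bar x/\mu^2$ for every $j\ge1$.

*Proof:* The number of probes in slot $t$ with wait below $i$ is $\big(x_t-(M-S_{t,i-1})^+\big)^+$. This number and the total number $x_t$ of probes are nondecreasing in every coordinate of the history. By C1, the sorted success probabilities of the $K$ active arms are therefore nonincreasing in the history. So $x_{t+1}$ is stochastically nondecreasing in it.

Take two copies $x,x'$ that agree before slot $s$ and have $x'_s-x_s=k\ge0$. Couple them so that $x'_t\ge x_t$ for all $t$, and put $e_t=\mathbb E(x'_t-x_t)\ge0$. The copies share the value of $A_s$, so (7) gives $\sum_{t=s}^T[\Lambda_t(x')-\Lambda_t(x)]\ge0$. By (6),

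$$\sum_{t=s}^{T+1}e_t\le k+q\sum_{t=s}^Te_t,\qquad\text{and so}\qquad\sum_{t\ge s}e_t\le\frac k\mu.$$

The numbers $\mathbb E(S'_{t,j}-S_{t,j})$ thus lie in $[0,k/\mu]$, and their sum over $t$ is at most $jk/\mu$. Their squares sum to at most $jk^2/\mu^2$.

Apply this to two conditionally independent draws of $x_s$ given $\mathcal F_{s-1}$. A variance is half the mean squared difference of two independent copies, so

$$\sum_t\operatorname{Var}\big(\mathbb E[S_{t,j}\mid\mathcal F_s]\,\big|\,\mathcal F_{s-1}\big)\le\frac j{\mu^2}\operatorname{Var}(x_s\mid\mathcal F_{s-1})\le\frac j{\mu^2}\mathbb E[x_s\mid\mathcal F_{s-1}].$$

The last step uses that $x_s$ is conditionally a sum of independent Bernoulli variables. By orthogonality of martingale increments,

$$\sum_{t=1}^T\operatorname{Var}S_{t,j}\le\frac j{\mu^2}\sum_{s=1}^T\mathbb Ex_s.$$

Divide by $T$ and let $T\to\infty$. ■

*Theorem 3:* (i) For all $N>K\ge1$,

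$$1-\frac{G_w}G\le\min\Big\{B_K,\ \frac1{2\mu\sqrt{N-K}}\Big\}\le\frac1{\mu\sqrt N}.$$

(ii) Fix the dynamics, and let $N\to\infty$ with $K/N\to\kappa\in(0,1)$, where

$$\kappa\ne\frac{\mu+p_{01}(\tau)}{\mu\tau+p_{01}(\tau)}\quad\text{for all integers }\tau\ge2.$$

Then there is $c>0$ such that $G-G_w\le e^{-cN}$ for all large $N$.

*Proof:* (i) Put $\delta=1/(2\mu\sqrt M)$. We show that $G_w\ge(1-\delta)g$, and may assume $\delta<1$. Write $S=S_j$ and $s=j\bar x$. Lemma 7 says that $\operatorname{Var}S\le4\delta^2Ms$. We claim that

$$\mathbb E\min(M,S)\ge(1-\delta)\min(M,s).\tag{12}$$

If $s\ge M$, this follows from $\min(M,S)\ge(M/s)\min(s,S)$ and

$$\mathbb E(s-S)^+=\tfrac12\mathbb E|S-s|\le\delta\sqrt{Ms}\le\delta s.$$

If $s<M$, put $b=M-s+2\delta s$, so that $b\ge\delta(M+s)$. Then (12) follows from

$$\mathbb E(S-M)^+\le\frac{\mathbb E(S-M+b)^2}{4b}\le\frac{\delta^2s(M+s)}b\le\delta s.$$

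Average (6) and (7) over time. Using (12), (3) and $\bar x\ge K-g$, we get

$$\mu G_w=\varphi(0)\bar x+\sum_jc_j\,\mathbb E\min(M,S_j)\ge(1-\delta)h(\bar x)\ge(1-\delta)\mu g.$$

With Theorem 2, this proves the first inequality. If $\ell=\min(B_K,\delta)$, then

$$N\ell^2=K\ell^2+M\ell^2\le\frac2\pi+\frac1{4\mu^2}<\frac1{\mu^2},$$

which proves the second.

(ii) Let $x^*=K-g$. Then $x^*/N$ converges to the unique root $\xi\in(0,\kappa)$ of

$$\mu(\kappa-\xi)=\xi\,\varphi\big((1-\kappa)/\xi\big).$$

If $(1-\kappa)/\xi$ were an integer $j\ge1$, then $\kappa$ would be the excluded value with $\tau=j+1$. So $(1-\kappa)/\xi$ is interior to a linear piece $\alpha+\beta w$ of $\varphi$. Hence there is $\gamma\in(0,1)$ such that, for all large $N$,

$$h(x)=\alpha x+\beta M\qquad\text{whenever }|x-x^*|\le\gamma K.\tag{13}$$

Call slot $s$ *typical* if $|x_s-\mathbb E[x_s\mid\mathcal F_{s-1}]|\le\mu\gamma K/2$. By Hoeffding's inequality [18] for $K$ independent Bernoulli variables, a slot is atypical with probability at most $2e^{-\mu^2\gamma^2K/2}$. The mean in (6) is at least $\mu K$, so a typical slot has $x_s\ge\mu K/2$.

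Fix an integer $L$ such that $L\ge1+2M/(\mu K)$ for all large $N$. If slots $s-L+1,\dots,s$ are typical, then $S_{s,L-1}\ge M$. The right side of (6) at slot $s$ then depends only on $x_{s-L+1},\dots,x_s$. By (5) and $\omega\le q$, it is nondecreasing in each of them. It therefore lies between the values of

$$F(k)=\mu K+qk-h(k)$$

at their minimum and their maximum. Now $F(x^*)=x^*$, and the slopes of $F$ lie in $[0,q]$. So if these $L$ values are within $r$ of $x^*$ and slot $s+1$ is also typical, then

$$|x_{s+1}-x^*|\le qr+\mu\gamma K/2.$$

Choose $I$ with $q^I\le\gamma/2$. Suppose the $(I+1)L$ slots ending at $t$ are all typical, and split them into blocks $0,\dots,I$ of length $L$. By induction on $i$, all values from block $i$ onward are within $(q^i+\gamma/2)K$ of $x^*$. Thus, for large $t$,

$$\Pr(|x_t-x^*|>\gamma K)\le\zeta:=2(I+1)L\,e^{-\mu^2\gamma^2K/2}.$$

By (6), (8), (13) and $h\ge0$,

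$$\mu G_w\ge\lim_t\mathbb Eh(x_t)\ge\alpha(K-G_w)+\beta M-(\alpha K+\beta M)\zeta.$$

By (4), this says that $G_w\ge(1-\zeta)g$. Hence $G-G_w\le K\zeta$, which is exponentially small in $N$. ■

## VI. Conclusion

For identical reset processes satisfying C1 and C2, Whittle index policy need not be optimal, and its worst-case ratio with $K$ activations per slot is exactly $1-B_K$. The lower bound comes from a product-form estimate that is exact for slow dynamics. For fixed $p_{11}(1)$, the relative loss is $O(N^{-1/2})$, uniformly in $K$ and in the other parameters. The exact worst-case ratio for a prescribed pair $(N,K)$ is not determined here. The proof of Theorem 2 places it between $1-B_K$ and $E_N/R_N$.

## References

[1] K. Liu, R. Weber, and Q. Zhao, "Indexability and Whittle Index for Restless Bandit Problems Involving Reset Processes," in *Proc. 50th IEEE CDC-ECC*, pp. 7690–7696, 2011.

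[2] P. Whittle, "Restless Bandits: Activity Allocation in a Changing World," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[3] Q. Zhao, B. Krishnamachari, and K. Liu, "On Myopic Sensing for Multi-Channel Opportunistic Access: Structure, Optimality, and Performance," *IEEE Trans. Wireless Commun.*, vol. 7, no. 12, pp. 5431–5440, 2008.

[4] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of Myopic Sensing in Multichannel Opportunistic Access," *IEEE Trans. Inf. Theory*, vol. 55, no. 9, pp. 4040–4050, 2009.

[5] S. H. A. Ahmad and M. Liu, "Multi-channel Opportunistic Access: A Case of Restless Bandits with Multiple Plays," in *Proc. Allerton Conference*, 2009.

[6] K. Liu and Q. Zhao, "Indexability of Restless Bandit Problems and Optimality of Whittle Index for Dynamic Multichannel Access," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5547–5567, 2010.

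[7] K. Liu and Q. Zhao, "Dynamic Intrusion Detection in Resource-Constrained Cyber Networks," arXiv:1112.0101.

[8] S. Guha, K. Munagala, and P. Shi, "Approximation Algorithms for Restless Bandit Problems," *J. ACM*, vol. 58, no. 1, 2010.

[9] R. R. Weber and G. Weiss, "On an Index Policy for Restless Bandits," *J. Appl. Probab.*, vol. 27, no. 3, pp. 637–648, 1990.

[10] N. Gast, B. Gaujal, and C. Yan, "Exponential Convergence Rate for the Asymptotic Optimality of Whittle Index Policy," arXiv:2012.09064.

[11] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Downlink Scheduling over Markovian Fading Channels," arXiv:1108.3768.

[12] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Unichain and Aperiodicity Are Sufficient for Asymptotic Optimality of Average-Reward Restless Bandits," arXiv:2402.05689.

[13] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Achieving Exponential Asymptotic Optimality in Average-Reward Restless Bandits without Global Attractor Assumption," arXiv:2405.17882.

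[14] R. Levi and A. Radovanović, "Provably Near-Optimal LP-Based Policies for Revenue Management in Systems with Reusable Resources," *Oper. Res.*, vol. 58, no. 2, pp. 503–507, 2010.

[15] R. Kleinberg and N. Immorlica, "Recharging Bandits," in *Proc. IEEE FOCS*, 2018.

[16] A. Müller and D. Stoyan, *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

[17] W. Hoeffding, "On the Distribution of the Number of Successes in Independent Trials," *Ann. Math. Statist.*, vol. 27, no. 3, pp. 713–721, 1956.

[18] W. Hoeffding, "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
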